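\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\MXS}{MXS}

\title{Epistemic EFX When Agents Disagree on Their Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An allocation of indivisible goods is \emph{epistemic EFX} (EEFX) if each agent can divide the goods she did not receive among the other agents so that she is envy-free up to any good. Such allocations always exist, but the definition presumes that everybody counts the same $n$ agents. We ask what happens when agent $i$ counts $k_i\ge2$ agents, either because she is misinformed or because she is entitled to a $1/k_i$ fraction of the goods.

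For additive valuations, we prove that $\sum_i 1/k_i\le 1$ is necessary and sufficient for satisfying all agents in every instance, provided that a single good may be handed out twice. Without this extra copy, the same condition gives each agent a division in which she is EFX towards all bundles but one and EF1 towards the last, and the stronger condition $\sum_i 1/(k_i-1)\le1$ gives the exact guarantee. For chores, the necessary and sufficient condition is $\sum_i1/k_i\ge1$, provided that a single chore may stay unassigned. We show that the extra copy of a good is unnecessary for up to three agents, and leave open whether it is ever necessary.
\end{abstract}

\section{Introduction}

Envy-freeness up to any item (EFX)~\cite{CKMPSW} asks that no agent prefer a proper subset of another agent's bundle to her own. It strengthens envy-freeness up to one item (EF1), where the item to be removed may be chosen favorably. The existence of EFX allocations is open for additive goods, and it fails for submodular goods~\cite{noEFX} and for additive chores~\cite{HT}.

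Building on the epistemic approach of Aziz et al.~\cite{ABCGL}, Caragiannis, Garg, Rathi, Sharma, and Varricchio~\cite{CGRSV} proposed a relaxation for agents who see only their own bundle. Such an agent is content if she has a \emph{certificate}: a division of the remaining goods into $n-1$ bundles towards which she is EFX. They called the resulting concept \emph{epistemic EFX} (EEFX), called the least value of a bundle with a certificate the \emph{minimum EFX share} (MXS), and computed EEFX allocations in polynomial time for additive and cancelable valuations. EEFX allocations are now known to exist for monotone valuations~\cite{AR} and to be compatible with EF1 for additive ones~\cite{AFMMR}. Other kinds of certificates have been studied as well~\cite{FFNP,KS}.

In these existence results, all agents put the same number of bundles in their certificates. But an agent who cannot see the other bundles may not know how many there are. She may also be right to use another number: an heir entitled to a third of an estate can compare herself with two heirs like her, however many people actually share the other two thirds. So suppose that agent $i$ counts $k_i$ agents, herself included. \emph{For which counts $k_1,\dots,k_n$ can all agents be given certificates?}

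The literature on unequal entitlements does not settle this. Garg and Sharma~\cite{GS} define an epistemic notion whose certificates use the true entitlements of all agents. For two agents it coincides with weighted EFX, which may not exist~\cite{SHY}. Constant fractions of several shares can be guaranteed~\cite{BEF,BF}, but with many small goods a certificate requires almost the whole proportional share. Splitting agents into equally entitled clones gives no guarantee either. With counts $(2,3,6)$, three precious goods, and three nearly worthless ones, an EEFX allocation among six clones may give the three poor goods to the three clones of agent~1.

Known results do give an answer if we may manufacture goods. Weighted proportionality up to one good is always achievable~\cite{AMS}, and a bundle worth a $1/k$ fraction of the total has a certificate for $k$ agents. Hence, if $\sum_i1/k_i\le1$, one extra copy of a good \emph{per agent} suffices.

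\subsection{Our Conceptual and Technical Contribution}

We call a bundle \emph{$k$-EEFX} for an agent if she can divide the remaining goods into $k-1$ bundles towards which she is EFX.

\begin{example}
Four agents with counts $(3,4,4,6)$ have the same additive valuation for nine goods. We name the goods by their values $1,\dots,9$. The table shows an allocation and a certificate for each agent.
\begin{center}
\begin{tabular}{cll}
\toprule
count & bundle & certificate\\ \midrule
$3$ & $\{7,5,4,1\}$ & $\{9,8\},\ \{6,3,2\}$\\
$4$ & $\{9,2\}$ & $\{8,7\},\ \{6,5,4\},\ \{3,1\}$\\
$4$ & $\{8,3\}$ & $\{9,7\},\ \{6,5,4\},\ \{2,1\}$\\
$6$ & $\{6\}$ & $\{9\},\ \{8\},\ \{7\},\ \{5,4\},\ \{3,2,1\}$\\ \bottomrule
\end{tabular}
\end{center}
The last bundle is not $4$-EEFX, since the goods $9$, $8$, and $7$ must each be alone in a certificate.
\end{example}

Instances with many identical goods show that the counts must satisfy
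\begin{equation}\label{eq:cond}
\sum_{i=1}^n\frac1{k_i}\le1 .
\end{equation}
Our main result, in Section~\ref{sec:main}, is that for additive valuations this condition is also sufficient, once we allow \emph{one extra copy of one good in total}. Equivalently, there is an ordinary allocation in which $n-1$ agents have exact certificates and the remaining agent is at most one good short of having one.

Section~\ref{sec:nocopy} gives guarantees that need no copy. Under~\eqref{eq:cond}, every agent can get a monotone version of her minimum EFX share, together with a certificate in which one bundle is only required to be EF1. She can secure this on her own in a bidding game, knowing neither the number of her opponents nor their valuations. Consequently, all agents get exact certificates if each raises her count by one, in the spirit of the $(n+1)$-maximin share of Budish~\cite{Budish}. When~\eqref{eq:cond} holds with slack $\varepsilon$, the share and the certificates for the raised counts can be attained in time polynomial in the input size and $1/\varepsilon$.

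We do not know whether the copy is ever needed. It is not needed when all counts are equal~\cite{CGRSV}, and Section~\ref{sec:needed} removes it for up to three agents. Section~\ref{sec:chores} treats chores, where the inequality is reversed and one chore is left unassigned. Section~\ref{sec:canc} extends the existence results to cancelable valuations.

The known proofs for EEFX let agents trade bundles or choose from one another's partitions. This is of little help when they need bundles of very different sizes. We use instead the threshold budgets of \emph{poorman games}, due to Lazarus et al.~\cite{LLPSU}. Babaioff, Ezra, and Feige~\cite{BEF} applied such games to unequal entitlements by designing explicit bidding strategies. We bound the optimal threshold indirectly: if an agent needed a $1/k$ fraction of the money or more, then some greedy division among $k$ clones of hers would fail, and a failed division contains a certificate.

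\section{Definitions and Notation}

We write $[m]=\{1,\dots,m\}$. An instance has $n\ge2$ agents and $m\ge1$ goods. Agent $i$ has an integer \emph{count} $k_i\ge2$ and a valuation $v_i\colon2^{[m]}\to\mathbb{R}_{\ge0}$ with $v_i(\emptyset)=0$. Valuations are additive unless we say otherwise. Parts of a partition may be empty, and an \emph{allocation} is a partition $(X_1,\dots,X_n)$ of $[m]$. When discussing one agent, we drop the subscript $i$.

\subsection{Notions of Fairness}

A bundle $B$ is \emph{$t$-safe} if $v(B\setminus\{g\})\le t$ for all $g\in B$. Subsets of $t$-safe bundles are $t$-safe. We let $g$ range over goods of value zero too. This is the stronger of the two common versions of EFX, and our theorems hold for both.

\begin{definition}[$k$-EEFX]
A \emph{$k$-certificate} for a bundle $S$ is a partition of $[m]\setminus S$ into $k-1$ bundles that are $v(S)$-safe. A bundle that has one is \emph{$k$-EEFX}, and $\MXS_k(v)$ is the least value of such a bundle. In a \emph{weak $k$-certificate}, one of the bundles, say $B$, may instead satisfy $v(B\setminus\{g\})\le v(S)$ for just some $g\in B$.
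\end{definition}

Taking $k=n$ gives the concepts of~\cite{CGRSV}. We also need a slightly smaller share.

\begin{definition}[Monotone minimum EFX share]
The share $\mu_k(v)$ is the least $t$ such that $[m]$ can be partitioned into $k-1$ bundles that are $t$-safe and one bundle of value at most $t$.
\end{definition}

\subsection{Ordering}

Each agent ranks the goods from most to least valuable, breaking ties in a fixed way. When discussing one agent, we identify each good with its rank, so that $v(1)\ge\dots\ge v(m)$. We write $A\succeq B$ if $|A\cap[j]|\ge|B\cap[j]|$ for all $j$. Equivalently, there is an injection $\tau\colon B\to A$ with $\tau(g)\le g$ for all $g\in B$. Clearly,
\begin{equation}\label{eq:resp}
A\succeq B\quad\Longrightarrow\quad v(A)\ge v(B).
\end{equation}
In particular, a nonempty bundle $B$ is $t$-safe as soon as $v(B\setminus\{\max B\})\le t$.

The next two lemmas restate the reduction to ordered instances~\cite{BL,CGRSV} in the form we need.

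\begin{lemma}\label{lem:dom}
Let $A\succeq B$. If $[m]\setminus B$ can be partitioned into $k-1$ bundles that are $t$-safe, then so can $[m]\setminus A$. If $B$ has a $k$-certificate, or a weak one, then so does $A$.
\end{lemma}
\begin{proof}
Since $[m]\setminus B\succeq[m]\setminus A$, there is an injection $\tau\colon[m]\setminus A\to[m]\setminus B$ with $\tau(g)\le g$. Replace each part $C$ by $C'=\tau^{-1}(C)$. For $g\in C'$ we have $v(C'\setminus\{g\})\le v(C\setminus\{\tau(g)\})$, so safe parts remain safe. Now suppose only that $v(C\setminus\{e\})\le t$ for some $e\in C$. If $e=\tau(g)$, then $v(C'\setminus\{g\})\le t$. If $e$ is not in the image of $\tau$, then $v(C')\le t$. The claims about certificates follow because $v(A)\ge v(B)$.
\end{proof}

\begin{lemma}\label{lem:pick}
Suppose that one good is taken in each of the rounds $1,\dots,m$, and that an agent takes her top-ranked remaining good in the rounds of a set $S$. Then her bundle $X$ satisfies $X\succeq S$.
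\end{lemma}
\begin{proof}
Only $j-1$ goods are gone before round $j$, so her pick in that round has rank at most $j$.
\end{proof}

\section{Relations to Other Fairness Concepts}

The share $\mu_k$ lies between two consecutive levels of EEFX:
\[
S\text{ is $k$-EEFX}\ \Rightarrow\ v(S)\ge\MXS_k(v)\ \Rightarrow\ v(S)\ge\mu_k(v)\ \Rightarrow\ S\text{ is $(k+1)$-EEFX}.
\]
The first two implications are immediate. We prove the third along with proportionality up to one good, for which we follow the argument given for MXS in~\cite{CGRSV}.

\begin{theorem}\label{thm:rel}
If $v(S)\ge\mu_k(v)$, then $S$ is $(k+1)$-EEFX, and $v(S\cup\{g\})\ge v([m])/k$ for some good $g$.
\end{theorem}
\begin{proof}
All $k$ bundles in the definition of $\mu_k(v)$ are $v(S)$-safe. Deleting the goods of $S$ from them gives a $(k+1)$-certificate. One of the $k$ bundles, say $B$, is worth at least $v([m])/k$. If $B\subseteq S$, any $g$ will do. Otherwise, every $g\in B\setminus S$ satisfies $v(S)+v(g)\ge v(B)$.
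\end{proof}

Raising the value of a good can lower MXS~\cite{AFMMR}. The next theorem shows that $\mu_k$ is the largest lower bound on $\MXS_k$ without this defect, which explains its name.

\begin{theorem}
The share $\mu_k(v)$ is the minimum of $\MXS_k(v')$ over all additive $v'\ge v$.
\end{theorem}
\begin{proof}
A bundle $S$ and a $k$-certificate for it under $v'$ form a partition showing that $\mu_k(v)\le v'(S)$. Conversely, take a partition that defines $t=\mu_k(v)$, and let $S$ be its bundle of value at most $t$. If $S\ne\emptyset$, raise the value of one of its goods until $v'(S)=t$. Then $S$ is $k$-EEFX under $v'$. If $S=\emptyset$ and another bundle has at least two goods, each of them is worth at most $t$, so we first move one to $S$. In the remaining case $\emptyset$ is $k$-EEFX, and we take $v'=v$.
\end{proof}

\section{Existence with One Extra Copy}\label{sec:main}

The following theorem identifies the counts for which one copy always suffices.

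\begin{theorem}\label{thm:main}
If $\sum_i1/k_i\le1$, then every instance with additive valuations has an allocation $X$, an agent $w$, and a good $g$ such that $X_i$ is $k_i$-EEFX for every agent $i\ne w$, and $X_w\cup\{g\}$ is $k_w$-EEFX for agent $w$. If $\sum_i1/k_i>1$, this fails in some instance with identical goods.
\end{theorem}

The allocation is produced by Algorithm~\ref{alg}, which auctions the rounds of a picking sequence. In addition to rounds $1,\dots,m$, it sells a round $0$, whose winner receives the copy. The bids come from functions $f^i_j$ defined below. Evaluating them directly takes exponential time, so we use the algorithm only to prove existence.

\begin{algorithm}[ht]
\caption{Certificates for all agents with one extra copy}\label{alg}
\begin{algorithmic}[1]
\State $S_i\gets\emptyset$ for every agent $i$
\For{$j=0,1,\dots,m$}
\State Let $w_j$ be an agent $i$ who maximizes $f^i_j(S_i)-f^i_j(S_i\cup\{j\})$, and add $j$ to $S_{w_j}$
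\EndFor
\State For $j=1,\dots,m$, agent $w_j$ takes her top-ranked remaining good
\State Agent $w_0$ receives a copy of her top-ranked good outside her bundle, if there is one
\end{algorithmic}
\end{algorithm}

\subsection{Thresholds}

For $0\le y\le x\le1$, let
\[
\Phi(x,y)=\frac{x}{1+x-y}.
\]
This function takes values in $[0,1]$. Its domain is convex and its partial derivatives are non-negative there, so it is non-decreasing.

Let $R=\{r,\dots,m\}$ be a set of rounds, and let $\F$ be a family of subsets of $R$ that is closed under taking supersets. For $S\subseteq R$, let $f_m(S)=0$ if $S\in\F$ and $f_m(S)=1$ otherwise. For $j=m,\dots,r$ and $S\subseteq\{r,\dots,j-1\}$, let
\begin{equation}\label{eq:rec}
f_{j-1}(S)=\Phi\bigl(f_j(S),\,f_j(S\cup\{j\})\bigr).
\end{equation}
By backward induction, $f_j(S)$ does not increase when $S$ grows, so~\eqref{eq:rec} is well defined. The same induction gives $f_j(S)=0$ whenever $S\in\F$. The \emph{threshold} of $\F$ is $\theta(\F)=f_{r-1}(\emptyset)$.

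This is the recurrence of~\cite{LLPSU}. Informally, $f_j(S)$ is the fraction of all remaining money that an agent needs in order to end up with a set in $\F$, if she holds $S$ after round $j$. The next lemma shows that a sum of such fractions can be kept on whichever side of $1$ it starts.

\begin{lemma}\label{lem:step}
For $i\in[p]$, let $0\le y_i\le x_i\le1$ and $z_i=\Phi(x_i,y_i)$. Let $Z=\sum_iz_i$ and $Z_w=y_w+\sum_{i\ne w}x_i$.
\begin{enumerate}
\item If $Z\le1$ and $w$ maximizes $x_i-y_i$, then $Z_w\le Z$.
\item If $Z\ge1$ and $w$ minimizes $x_i-y_i$ among the indices with $z_i>0$, then $Z_w\ge Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $d_i=x_i-y_i$. Then $x_i=z_i(1+d_i)$, and so $Z_w-Z=\sum_iz_id_i-d_w$. In the first case this is at most $(Z-1)d_w\le0$. In the second it is at least $(Z-1)d_w\ge0$.
\end{proof}

Call a set $S\subseteq R$ \emph{frugal} for $\F$ if $S=\emptyset$ or $S\setminus\{\max S\}\notin\F$. In words, its owner was not yet satisfied when she received her last round.

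\begin{lemma}\label{lem:two}
Let $\F_1,\dots,\F_p$ be families of subsets of $R$, each closed under taking supersets.
\begin{enumerate}
\item If $\sum_i\theta(\F_i)<1$, then $R$ has a partition $(S_1,\dots,S_p)$ with $S_i\in\F_i$ for all $i$.
\item If $\sum_i\theta(\F_i)\ge1$, then $R$ has a partition $(S_1,\dots,S_p)$ in which every $S_i$ is frugal for $\F_i$, and $S_i\notin\F_i$ for some $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f^i_j$ be the functions associated with $\F_i$. Start with empty sets and assign the rounds in increasing order. In round $j$, apply the corresponding part of Lemma~\ref{lem:step} to $x_i=f^i_j(S_i)$ and $y_i=f^i_j(S_i\cup\{j\})$, and add $j$ to $S_w$. Here $Z$ equals $\sum_if^i_{j-1}(S_i)$ before the round, and $Z_w$ equals $\sum_if^i_j(S_i)$ after it. Thus the sum stays below $1$ in the first case and stays at least $1$ in the second. At the end, it counts the indices with $S_i\notin\F_i$.

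In the second case, the recipient of round $j$ has $f^w_{j-1}(S_w)=z_w>0$, so her set is not yet in $\F_w$. Hence all final sets are frugal.
\end{proof}

\subsection{Certificates from Failed Divisions}

Fix an agent with valuation $v$ and count $k$, and let $R=\{0,1,\dots,m\}$. To each $S\subseteq R$ we associate a bundle $S^*\subseteq[m]$. If $0\notin S$, then $S^*=S$. If $0\in S$, we replace $0$ by the top-ranked good outside $S$, or simply delete $0$ if there is no such good. In both cases,
\begin{equation}\label{eq:star}
|S^*\cap[j]|=\min\bigl\{j,\ |S\cap\{0,\dots,j\}|\bigr\}\qquad\text{for all }j\in[m].
\end{equation}
The agent's family, which determines her bids in Algorithm~\ref{alg}, is
\[
\F=\{S\subseteq R: S^*\text{ is $k$-EEFX}\}.
\]
By~\eqref{eq:star} and Lemma~\ref{lem:dom}, it is closed under taking supersets.

\begin{lemma}\label{lem:key}
$\theta(\F)<1/k$.
\end{lemma}
\begin{proof}
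Suppose not, and apply part~2 of Lemma~\ref{lem:two} to $k$ copies of $\F$. We get a partition $(B_1,\dots,B_k)$ of $R$ into frugal sets, not all in $\F$. In particular, $\emptyset\notin\F$. Let $P_\ell=B_\ell\setminus\{\max B_\ell\}$, with $P_\ell=\emptyset$ if $B_\ell=\emptyset$. Then no $P_\ell$ belongs to $\F$.

Number the sets so that $0\in B_1$. Let $t=\max_\ell v(P_\ell^*)$, and let $h$ attain this maximum. Empty sets contribute $0$, so we may choose $h$ with $B_h\ne\emptyset$. For $\ell\ne1$, the set $B_\ell$ is a bundle of goods with $v(P_\ell)\le t$, and is therefore $t$-safe. We obtain a contradiction by showing that $P_h^*$ is $k$-EEFX.

\emph{Case $h=1$.} We have $P_1^*\succeq B_1\setminus\{0\}$. Indeed, if $B_1=\{0\}$, both sets are empty. Otherwise, both arise from $P_1\setminus\{0\}$ by adding one good, and $P_1^*$ adds the best one. The $t$-safe bundles $B_2,\dots,B_k$ partition the goods outside $B_1\setminus\{0\}$. By Lemma~\ref{lem:dom}, the goods outside $P_1^*$ can also be partitioned into $k-1$ bundles that are $t$-safe. Since $v(P_1^*)=t$, this is a $k$-certificate.

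\emph{Case $h\ne1$.} Let $g=\max B_h$, and put $g$ in the place of $0$ to form
\[
C=(B_1\setminus\{0\})\cup\{g\}.
\]
The bundle $C$ and the $k-2$ bundles $B_\ell$ with $\ell\notin\{1,h\}$ partition the goods outside $P_h=P_h^*$. It remains to check that $C$ is $t$-safe. If $B_1=\{0\}$, then $C$ is a singleton. Otherwise let $e=\max B_1$, so that $\max C=\max\{e,g\}$. Removing this good leaves $P_1\setminus\{0\}$ together with one good outside $P_1$. By~\eqref{eq:resp}, what is left has value at most $v(P_1^*)\le t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\F_i$ be the family of agent $i$. By Lemma~\ref{lem:key}, $\sum_i\theta(\F_i)<\sum_i1/k_i\le1$. The loop of Algorithm~\ref{alg} is the procedure in part~1 of Lemma~\ref{lem:two}, so it ends with $S_i\in\F_i$ for every $i$. Let $X$ be the allocation formed by the picks, and let $w=w_0$.

For $i\ne w$, Lemma~\ref{lem:pick} gives $X_i\succeq S_i=S_i^*$ in the ranking of agent $i$, so $X_i$ is $k_i$-EEFX by Lemma~\ref{lem:dom}. For agent $w$ it gives $X_w\succeq S_w\setminus\{0\}$. Once she receives the copy, the number of her top $j$ goods that she holds is $\min\{j,|X_w\cap[j]|+1\}$. By~\eqref{eq:star}, this is at least $|S_w^*\cap[j]|$, and Lemma~\ref{lem:dom} applies again. (If $X_w=[m]$, any good can serve as $g$.)

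For the converse, take $m$ goods of value $1$ to everybody. A $k$-EEFX bundle of size $s$ satisfies $m-s\le(k-1)(s+1)$, and hence $s>m/k-1$. The agents thus need more than $m\sum_i1/k_i-n$ goods in total. If $\sum_i1/k_i>1$, this exceeds $m+1$ for large $m$.
\end{proof}

The same instance shows that no bounded number of copies can make up for a violation of~\eqref{eq:cond}.

\section{Existence and Efficient Computation Without a Copy}\label{sec:nocopy}

In Lemma~\ref{lem:key}, round $0$ reserves a place in the certificate for a single good. Without that round, we can still place the good at the cost of weakening one comparison.

\begin{theorem}\label{thm:weak}
If $\sum_i1/k_i\le1$, then every instance with additive valuations has an allocation $X$ in which, for every agent $i$, the bundle $X_i$ has a weak $k_i$-certificate and $v_i(X_i)\ge\mu_{k_i}(v_i)$.
\end{theorem}
\begin{proof}
Fix an agent and let $R=[m]$. Let $\F$ consist of the bundles that have a weak $k$-certificate and value at least $\mu_k(v)$. By Lemma~\ref{lem:dom}, if $A\succeq B\in\F$, then $A\in\F$. In view of Lemma~\ref{lem:pick} and part~1 of Lemma~\ref{lem:two}, it is enough to show that $\theta(\F)<1/k$.

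Otherwise, part~2 of Lemma~\ref{lem:two} gives a partition into frugal sets $B_1,\dots,B_k$ with, say, $B_1\notin\F$. In particular, $\emptyset\notin\F$. Let $P_\ell=B_\ell$ if $B_\ell\notin\F$, and $P_\ell=B_\ell\setminus\{\max B_\ell\}$ otherwise. No $P_\ell$ is in $\F$. Let $P_h$ be the most valuable of these sets, and let $t=v(P_h)$.

All $B_\ell$ are $t$-safe and $v(B_1)\le t$, so $t\ge\mu_k(v)$. If $P_h=B_h$, the other $k-1$ sets are a certificate for $P_h$. If not, then $h\ne1$, and moving the good $\max B_h$ to $B_1$ yields a weak certificate. Either way $P_h\in\F$, a contradiction.
\end{proof}

An agent can enforce this guarantee by herself. Consider the bidding game in which, in each round, the highest bidder pays her bid to a bank and takes one good. Suppose that the agent starts with at least a $1/k$ fraction of the money. In round $j$, having won the rounds in $S$, she computes $x=f_j(S)$, $y=f_j(S\cup\{j\})$, and $d=x-y$. She then bids a $d/(1+d)$ fraction of all remaining money. If her own fraction $\beta$ exceeds $f_{j-1}(S)=x/(1+d)$, she can afford this bid. Her new fraction is $(1+d)\beta-d>y$ if she wins, and at least $(1+d)\beta>x$ if she loses. By induction she ends with $f_m(S)<1$, that is, with $S\in\F$. Always taking her top-ranked good then gives her a bundle in $\F$.

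\begin{corollary}\label{cor:plus}
If $\sum_i1/(k_i-1)\le1$, then every instance with additive valuations has a Pareto-optimal allocation in which each agent $i$ gets a $k_i$-EEFX bundle. This applies in particular when $\sum_i1/k_i\le1-1/\min_ik_i$.
\end{corollary}
\begin{proof}
Since $n\ge2$, all counts are at least $3$. Apply Theorem~\ref{thm:weak} with the counts $k_i-1$, and make Pareto improvements for as long as possible. Agent $i$ keeps a value of at least $\mu_{k_i-1}(v_i)$, so Theorem~\ref{thm:rel} applies. For the last claim, use $\frac1{k_i-1}\le\frac{k}{k-1}\cdot\frac1{k_i}$ with $k=\min_ik_i$.
\end{proof}

A little slack in~\eqref{eq:cond} lets us attain the share efficiently, without computing it. As in approximate counting for knapsack~\cite{SVV}, we round the entries of a dynamic program and keep the values of the goods exact.

\begin{theorem}\label{thm:alg}
Let the valuations be additive and integral, and let $\sum_i1/k_i\le1-\varepsilon$ for some $\varepsilon>0$. In time polynomial in the input size and $1/\varepsilon$, one can compute an allocation with $v_i(X_i)\ge\mu_{k_i}(v_i)$ for all $i$, together with the nonempty bundles of a $(k_i+1)$-certificate for each $X_i$.
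\end{theorem}
\begin{proof}
Let $\delta=1/\lceil nm/\varepsilon\rceil$. For each agent we define functions $\varphi_j$ of an integer $q$, which stands for the value she still needs. Let $\varphi_m(q)=0$ for $q\le0$ and $\varphi_m(q)=1$ for $q>0$. Let $\varphi_{j-1}(q)$ be
\[
\Phi\bigl(\varphi_j(q),\,\varphi_j(q-v(j))\bigr)
\]
rounded down to a multiple of $\delta$. By induction, $\varphi_j$ is non-decreasing, vanishes for $q\le0$, and equals $1$ for $q>v(\{j+1,\dots,m\})$. It therefore has at most $1/\delta$ jumps. Every jump of $\varphi_{j-1}$ occurs at a jump of $\varphi_j$ or at such a point shifted by $v(j)$. Hence all these functions can be computed within the time bound. Let $t\ge0$ be the largest integer with $\varphi_0(t)<1/k$.

First, start each agent $i$ with her need $t_i$, and assign the rounds by part~1 of Lemma~\ref{lem:step}. An agent with need $q$ enters round $j$ with $x=\varphi_j(q)$ and $y=\varphi_j(q-v(j))$, and her need drops by $v(j)$ if she wins. The sum of the agents' $\varphi$-values starts below $1-\varepsilon$. In each round, $Z$ exceeds the current sum by at most $n\delta$, and the new sum is at most $Z$. As $mn\delta\le\varepsilon$, both stay below $1$ throughout. So all needs are met at the end, and picking gives $v_i(X_i)\ge t_i$.

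Second, for each agent, start $k$ clones with need $t+1$ and assign the goods to them by part~2 of Lemma~\ref{lem:step}. The sum of their $\varphi$-values starts at $1$ or more. It stays there, because $Z$ is at least the current sum. A clone with $z>0$ has positive need, so each good goes to a bundle currently worth at most $t$. All $k$ bundles are thus $t$-safe. At the end some clone still has positive need, so her bundle is worth at most $t$. This proves that $t\ge\mu_k(v)$, and deleting the agent's own goods from these bundles gives her certificate. Clones with empty bundles are interchangeable, so large counts do not affect the time bound.
\end{proof}

For arbitrary entitlements $b_i\in(0,1)$ summing to $1$, Theorems~\ref{thm:main} and~\ref{thm:weak} apply with $k_i=\lceil1/b_i\rceil$, and Theorem~\ref{thm:alg} applies with $k_i=\lceil1/((1-\varepsilon)b_i)\rceil$.

\section{Removing the Copy for Three Agents}\label{sec:needed}

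For few agents, condition~\eqref{eq:cond} suffices without any relaxation, even beyond additive valuations.

\begin{theorem}\label{thm:three}
If $n\le3$ and $\sum_i1/k_i\le1$, then every instance with monotone valuations has an allocation in which each agent $i$ gets a $k_i$-EEFX bundle.
\end{theorem}

Call a list of counts \emph{feasible} if this conclusion holds for it. Raising a count preserves feasibility, since certificates may contain empty bundles. Akrami and Rathi~\cite{AR} proved that any $p$ agents with monotone valuations can divide any set of goods so that each bundle is $p$-EEFX for its owner. We combine their theorem with an envy-free matching argument like theirs (see also~\cite{AHSH}).

\begin{lemma}\label{lem:block}
Let $L$ be a list of counts and let $k\ge2$. If the list formed by $k$ repetitions of $L$ is feasible, then so is the list formed by $L$ and $k-1$ further counts equal to $k$.
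\end{lemma}
\begin{proof}
Replicate the group of agents corresponding to $L$ a total of $k$ times, and allocate the goods among the replicas. This partitions $[m]$ into $k$ blocks, each of which can satisfy the whole group.

For a set $A$ of the $k-1$ further agents, let $\Gamma(A)$ be the set of blocks that are $k$-EEFX for some member of $A$. Choose an inclusion-maximal $A$, possibly empty, with $|\Gamma(A)|\le|A|$. By maximality, $|\Gamma(A')\setminus\Gamma(A)|>|A'|$ for every nonempty set $A'$ of further agents outside $A$. By Hall's theorem, these $k-1-|A|$ agents can be given distinct blocks outside $\Gamma(A)$ that are $k$-EEFX for them. At least $k-|A|$ blocks lie outside $\Gamma(A)$, so one more is available for the group.

If $A\ne\emptyset$, divide the goods of the remaining $|A|$ blocks among $A$ by the theorem of Akrami and Rathi. Consider an agent in $A$, her bundle $S$, and her certificate within these goods. Let $B$ be her most valuable block among the $k-|A|$ given away. If $v(B)>v(S)$, then $S$, its certificate, and the other blocks given away form a $k$-certificate for $B$. This contradicts $B\notin\Gamma(A)$. So all blocks given away are $v(S)$-safe, and they extend her certificate to a $k$-certificate.
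\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
If all counts are at least $n$, use~\cite{AR}. Otherwise $n=3$, and the sorted counts are componentwise at least $(2,4,4)$ or $(2,3,6)$. Lemma~\ref{lem:block} derives $(2,4,4)$ from $(4,4,4,4)$. It also derives $(3,3,6,6)$ from $(6,6,6,6,6,6)$, and then $(2,3,6)$ from $(3,3,6,6)$.
\end{proof}

One cannot remove the copy in general just by sharpening Lemma~\ref{lem:key}, because that lemma is false without round $0$.

\begin{example}\label{ex:barrier}
Let $k=3$, let the goods have values $27,20,10,10,10,10,1,1$, and let $\F$ be the family of $3$-EEFX subsets of $R=[8]$.

Every $S\in\F$ is worth at least $29$. Indeed, a cheaper bundle either has value at most $22$, or consists of the good $27$ and at most one good of value $1$. In the first case, the good $27$ must be alone in a certificate, so the other bundle is worth at least $40$. In the second case, some bundle of the certificate contains a good of value $1$. Its larger goods are then worth at most $20$ in total, and again the other bundle is worth at least $40$. In both cases this other bundle contains a good of value at most $10$, so it is not $28$-safe.

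Since $\Phi$ is non-decreasing, $\theta(\F)$ is at least the threshold of $\{S:v(S)\ge29\}$, which we now compute. By~\eqref{eq:rec}, needing $a$ of the next $N$ rounds corresponds to the value $a/(N+1)$. After losing round $1$, the last two goods are useless, and the value is $\Phi(3/5,1/5)=3/7$. After winning round $1$, the agent needs one of the next five rounds or both of the last two. Applying $x\mapsto x/(1+x)$ five times to $2/3$ gives $2/13$. Hence
\[
\theta(\F)\ge\Phi(3/7,\,2/13)=39/116>1/3 .
\]
\end{example}

The example limits only the method, since three agents with this valuation do have an EEFX allocation.

\section{Chores}\label{sec:chores}

Now each agent $i$ has a non-negative additive cost function $c_i$. She ranks the chores from most to least costly, and $\succeq$ refers to this ranking.

\begin{definition}[$k$-EEFX for chores]
A bundle $S$ is \emph{$k$-EEFX} if $[m]\setminus S$ can be partitioned into $k-1$ bundles, each of which costs at least $c(S\setminus\{e\})$ for every $e\in S$.
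\end{definition}

The empty bundle is $k$-EEFX. If a chore is left unassigned, it still appears in the certificates.

\begin{theorem}\label{thm:chores}
Consider agents with additive costs.
\begin{enumerate}
\item If $\sum_i1/k_i\ge1$, then all chores but one can be assigned so that each agent $i$ gets a $k_i$-EEFX bundle. If $\sum_i1/k_i<1$, this fails in some instance with identical chores.
\item If $\sum_i1/(k_i+1)\ge1$, then all chores can be assigned in this way.
\end{enumerate}
\end{theorem}

The two parts of Lemma~\ref{lem:two} now exchange roles: we apply the first to the clones and the second to the real agents. We also need a counterpart of Lemma~\ref{lem:dom}.

\begin{lemma}\label{lem:domc}
If a bundle of chores $B$ is $k$-EEFX and $B\succeq A$, then $A$ is $k$-EEFX.
\end{lemma}
\begin{proof}
Since $[m]\setminus A\succeq[m]\setminus B$, we can replace the chores in a certificate for $B$ by distinct chores outside $A$ that are at least as costly. Add the unused chores outside $A$ to any of the bundles. No bundle has become cheaper. Moreover, for each $e\in A$ there is an $e'\in B$ with $B\setminus\{e'\}\succeq A\setminus\{e\}$, so the result is a certificate for $A$.
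\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chores}]
For part~1, let $R=\{2,\dots,m\}$. Let $\F_i$ consist of the sets $S\subseteq R$ such that $R\setminus S$ \emph{cannot} be partitioned into $k_i-1$ bundles each of cost at least $c_i(S)$. This family is closed under taking supersets. In every partition of $R$ into $k_i$ sets, a cheapest set lies outside $\F_i$. Part~1 of Lemma~\ref{lem:two}, applied to $k_i$ copies of $\F_i$, therefore shows that $\theta(\F_i)\ge1/k_i$. So the thresholds of the agents sum to at least $1$, and part~2 of that lemma partitions $R$ into frugal sets $S_1,\dots,S_n$.

Suppose that $S_i\ne\emptyset$. Let $e=\max S_i$ and $P=S_i\setminus\{e\}$. Since $P\notin\F_i$, the set $R\setminus P$ can be partitioned into $k_i-1$ bundles of cost at least $c_i(P)$. One of them contains $e$. Replace $e$ by the chore of rank $1$, which is outside $R$ and costs at least as much. We obtain a partition of $[m]\setminus S_i$. As $e$ is a cheapest chore of $S_i$, it shows that $S_i$ is $k_i$-EEFX.

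To pass from ranks to actual chores, run the rounds in the order $m,m-1,\dots,2$, and let the owner of each round take the remaining chore that comes last in her ranking. Only $m-j$ chores are gone before round $j$, so this chore has rank at least $j$. Thus $S_i\succeq X_i$, and Lemma~\ref{lem:domc} applies. Exactly one chore is left.

For the converse, take $m$ chores of cost $1$. A $k$-EEFX bundle of size $s$ satisfies $(k-1)(s-1)\le m-s$, so $s<m/k+1$. If $\sum_i1/k_i<1$ and $m$ is large, such bundles hold fewer than $m-1$ chores in total.

For part~2, repeat the argument with $R=[m]$ and the counts $k_i+1$. Now $[m]\setminus P$ is partitioned into $k_i$ bundles of cost at least $c_i(P)$. Delete $e$ from its bundle and merge the rest of that bundle into another one. This shows that $S_i$ is $k_i$-EEFX, and picking in the rounds $m,\dots,1$ assigns every chore.
\end{proof}

\section{Cancelable Valuations}\label{sec:canc}

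A set function $u$ is \emph{cancelable}~\cite{BCFF} if $u(A\cup\{g\})>u(B\cup\{g\})$ implies $u(A)>u(B)$ whenever $g\notin A\cup B$.

\begin{theorem}
Theorems~\ref{thm:main}, \ref{thm:weak}, and~\ref{thm:chores} and Corollary~\ref{cor:plus} hold for monotone cancelable valuations and cost functions.
\end{theorem}
\begin{proof}
The existence proofs, including the first claim of Theorem~\ref{thm:rel}, use additivity only through~\eqref{eq:resp}. We verify this property for a monotone cancelable $u$, as in~\cite{CGRSV}. Repeated use of the contrapositive of the definition shows that $u(\{a\})\ge u(\{b\})$ implies $u(C\cup\{a\})\ge u(C\cup\{b\})$ whenever $a,b\notin C$. If $A\succeq B$, then $A\setminus B\succeq B\setminus A$. We can therefore turn $B$ into a subset of $A$ by replacing the items of $B\setminus A$, one at a time, with distinct items of $A\setminus B$ of smaller rank. No step decreases $u$, and monotonicity gives $u(A)\ge u(B)$.
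\end{proof}

\section{Discussion}

Agents need not agree on their number for epistemic EFX to be attainable up to one item. With that allowance, the only obstruction for additive and cancelable valuations is the one that identical items already exhibit.

The main open question is whether the extra good, or the unassigned chore, can always be avoided. For goods, a small case that our results leave open is that of four agents with counts $(3,4,4,6)$. By Example~\ref{ex:barrier}, a general positive answer cannot come from bounding each agent's threshold by $1/k_i$.

It would also be useful to compute the allocation of Theorem~\ref{thm:main} in polynomial time. The dynamic program of Theorem~\ref{thm:alg} does not apply directly, because having a certificate depends on more than the value of a bundle. Finally, EEFX allocations exist for all monotone valuations when the counts are equal, whereas our auction needs a ranking of the goods. Does condition~\eqref{eq:cond}, with a constant number of copies, suffice for monotone valuations?

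\end{document}
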